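# Online Convex-Concave Optimization with Predictions: The Minimax Duality Gap in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online Convex-Concave Optimization (OCCO), the known bounds on the generalized duality gap have order $\min\{V,\sqrt{(1+P)T}\}$. Here $T$ is the horizon, $P$ is the path length of the competitors, and $V$ is the cumulative sup-norm error of a predictor. We show that this rate can be improved by a polynomial factor in every fixed dimension. On Euclidean balls of total dimension $d$, the minimax duality gap is, up to absolute constants,
$$\min\Big\{V,\ \sqrt{(1+P)T},\ d^{1/4}\sqrt{(1+P)V}\Big\}.$$
One deterministic algorithm attains this rate without knowing $T$, $P$ or $V$, without smoothness, and without logarithmic factors. For an arbitrary norm, the factor $d^{1/4}$ becomes $d^{1/2}$, which is again optimal. The algorithm replaces the implicit mirror step by an optimistic functional Steiner point.

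## 1 Introduction

Take two players who face a sequence of convex-concave games, as in the Online Saddle Point problem of Cardoso et al. (2018). Their action sets $X$ and $Y$ are compact and convex. In round $t$,

- they receive a convex-concave prediction $h_t$ of the coming payoff function;
- they agree on a pair $(x_t,y_t)\in X\times Y$;
- they are shown the true convex-concave payoff function $f_t$.

Meng and Liu (2023) call this protocol OCCO. They measure performance against competitors $(u_t,v_t)\in X\times Y$ by
$$\text{Dual-Gap}_T=\sum_{t=1}^T\big(f_t(x_t,v_t)-f_t(u_t,y_t)\big).$$
The difficulty of an instance is described by
$$P_T=\sum_{t=2}^T\big(\|u_t-u_{t-1}\|+\|v_t-v_{t-1}\|\big),\qquad V_T=\sum_{t=1}^T\rho_t,\qquad \rho_t=\max_{X\times Y}|f_t-h_t|.$$
Their main theorem states that, given a bound $P\ge P_T$ in advance, Optimistic Implicit Online Mirror Descent-Ascent (OptIOMDA) achieves
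$$\text{Dual-Gap}_T\le O\Big(\min\big\{V_T,\sqrt{(1+P)T}\big\}\Big).\tag{1}$$
Meng, Lei and Liu (2025) later obtained the same rate up to logarithms without knowing $P$.

Each term of (1) is optimal when only its own budget is imposed. This does not determine the rate when both budgets are imposed together. Our answer is the following.

> *In finite dimension, the horizon under the square root can be replaced by the cumulative prediction error, at a price that depends only on the geometry.*

We introduce Optimistic Steiner Descent-Ascent (OptSDA) and a meta-expert version of it, and prove two results.

- For all horizons and all competitor sequences simultaneously, the meta-expert version guarantees
$$\text{Dual-Gap}_T\le O\Bigg(\min\Bigg\{V_T,\ \sqrt{(1+P_T)\sum_{t=1}^T\min\{1,\theta\rho_t\}}\Bigg\}\Bigg).\tag{2}$$
Here $\theta\le\sqrt d$ for Euclidean norms and $\theta\le d/2$ for all norms.
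- On Euclidean balls, the resulting rate is minimax optimal jointly in $d$, $T$, $P$ and $V$. On the cube with the maximum norm, the order $\theta\asymp d$ is necessary.

The order of (2) is never worse than that of (1). For example, if $d$ is fixed, $P_T=O(1)$ and $\rho_t\asymp t^{-1/2}$, then (1) gives $T^{1/2}$ and (2) gives $T^{1/4}$. Section 5 shows that a sharper analysis of OptIOMDA cannot yield this gain. The gain has a computational cost, described in Remark 2.

## 2 Related Work

Three lines of work bear on this paper. The first two contain the bounds that we improve, and the third supplies our tools.

### 2.1 Online Saddle Point Optimization

Cardoso et al. (2018, 2019) compare the cumulative payoff with the value of the summed game. Zhang et al. (2022) study dynamic performance measures for time-varying matrix games. After proving (1), Meng and Liu (2024) added support for several predictors, with best responses as competitors.

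The strongest guarantee we know of for arbitrary competitors is due to Meng, Lei and Liu (2025). For $K$ predictors with errors $V_T^1,\dots,V_T^K$, it reads
$$\widetilde O\Big(\min\big\{V_T^1,\dots,V_T^K,\sqrt{(1+\min\{P_T,C_T\})T}\big\}\Big),$$
where $C_T$ is the path length of the best responses. We borrow their idea of determining the experts' advice and the meta-weights simultaneously. Remark 4 shows that our result improves their bound as well.

### 2.2 Implicit and Optimistic Updates

When $Y$ is a singleton, OCCO is Online Convex Optimization (OCO) and the duality gap is the dynamic regret of Zinkevich (2003). Zhang et al. (2018) established the rate $\sqrt{(1+P)T}$, using a geometric grid of experts with a non-uniform prior. Campolongo and Orabona (2021) proved the one-player form of (1) in terms of temporal variability, which corresponds to $h_t=f_{t-1}$. They handle unknown $P$ by adding a greedy expert. Scroccaro et al. (2023) allow general predictors.

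We use both the grid and the greedy expert. Our learning rates follow AdaHedge (de Rooij et al., 2014) and its implicit counterpart in Campolongo and Orabona (2021). The lower bounds in these papers constrain one budget at a time, so they do not conflict with (2).

Square-root bounds are known in terms of errors in predicted *gradients* (Rakhlin and Sridharan, 2013; Jadbabaie et al., 2015; Zhao et al., 2020). For nonsmooth payoffs, gradient errors can stay constant while $\rho_t\to0$, so those bounds do not imply (2). Against a *fixed* competitor, optimistic exponential weights on a fine grid gives $\sqrt{V_T}$ up to dimension-dependent and logarithmic factors. Our results cover moving competitors, have no logarithms, and identify the exact dependence on $d$.

### 2.3 Steiner Points and Perturbed Leaders

Sellke (2020), building on Bubeck et al. (2020), introduced the functional Steiner point of the work function for chasing convex bodies. This point is the mean of a perturbed leader. Comparing a perturbation with its translate in total variation goes back to the analysis of linear losses by Kalai and Vempala (2005). Abernethy et al. (2014) treat the expected perturbed minimum as a potential. Suggala and Netrapalli (2020) study optimistic perturbed leaders and apply them to games.

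Our contribution to this toolkit is Lemma 2. It applies the translation argument to the *difference* between the true and the predicted perturbed minima. The oscillation of this difference is controlled by the prediction error.

## 3 Preliminaries

The sets $X$ and $Y$ lie in normed spaces of total dimension $d<\infty$. Give the product space the norm $\|(x,y)\|=(\|x\|^2+\|y\|^2)^{1/2}$, with dual norm $\|\cdot\|_*$. Let $Z=X\times Y$ have diameter $D>0$. Write $c_t=(u_t,v_t)$, so that $\sum_{t\ge2}\|c_t-c_{t-1}\|\le P_T$. We use $\operatorname{osc}F=\sup F-\inf F$ and $(a)_+=\max\{a,0\}$.

**Regularizer.** Fix an $L$-Lipschitz, $1$-strongly convex function $R$ on $Z$, and put $\omega=R/L$. Under the assumptions of Meng and Liu (2023), one can take $R$ to be the sum of their two Bregman divergences with fixed second arguments. For Euclidean norms, $R(z)=\frac12\|z-z_0\|^2$ with $z_0\in Z$ allows $L=D$. Along a diameter of $Z$, the slope of $R$ increases by at least $D$ and stays in $[-L,L]$. Hence $L\ge D/2$.

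**Perturbation.** Let $\xi$ be uniform on the dual unit ball $\mathbb B$, and define
$$\theta=\sup_{a\ne0}\frac{\mathrm{TV}(\xi,\xi+a)}{\|a\|_*},$$
where TV is the total variation distance between the two laws. Every bounded measurable $\beta$ then satisfies
$$\big|\mathbb E\beta(\xi+a)-\mathbb E\beta(\xi)\big|\le\min\{1,\theta\|a\|_*\}\operatorname{osc}\beta.\tag{3}$$

**Lemma 1.** *For every norm, $1/2\le\theta\le d/2$. For a Euclidean norm, $\theta\le\sqrt d$.*

**Steiner point.** For a continuous convex $F:Z\to\mathbb R$ and any dual vector $a$, let
$$M_F(a)=\min_{z\in Z}\{F(z)+\omega(z)-\langle a,z\rangle\},$$
and let $z_F(a)$ be the unique minimizer. By strong convexity, the objective at $z$ exceeds its minimum by at least $\|z-z_F(a)\|^2/(2L)$. Adding two such inequalities gives
$$\|z_F(a)-z_{F'}(a)\|^2\le2L\max_Z|F-F'|.\tag{4}$$
Thus $z_F(a)$ is continuous in $F$. It is also continuous in $a$, since a change of $a$ can be absorbed into $F$. Define
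$$\Phi(F)=\mathbb E M_F(\xi),\qquad \operatorname{St}(F)=\mathbb E z_F(\xi)\in Z,\qquad (\operatorname{Env}F)(z)=\min_{z'\in Z}\{F(z')+2\|z-z'\|\}.$$
The point $\operatorname{St}(F)$ is Sellke's functional Steiner point of $F+\omega$. The function $\operatorname{Env}F$ is convex, $2$-Lipschitz and at most $F$. For $a\in\mathbb B$, the function $\omega-\langle a,\cdot\rangle$ is $2$-Lipschitz, so $M_{\operatorname{Env}F}(a)=M_F(a)$. Therefore
$$\Phi(\operatorname{Env}F)=\Phi(F).\tag{5}$$

## 4 Main Results

We keep the regularity condition under which (1) was proved.

**Assumption 1.** *Every $f_t$ and $h_t$ is convex and $G_X$-Lipschitz in $x$, and concave and $G_Y$-Lipschitz in $y$. Put $G=(G_X^2+G_Y^2)^{1/2}$.*

For $w=(x,y)\in Z$ and such a function $f$, define
$$f^w(u,v)=f(u,y)-f(x,v).$$
This function is convex and $G$-Lipschitz in $(u,v)$, is $G$-Lipschitz in $w$, and satisfies $f^w(w)=0$. For the played pair $w_t=(x_t,y_t)$, put $\ell_t=f_t^{w_t}$ and $m_t=h_t^{w_t}$. Then
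$$\text{Dual-Gap}_T=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(c_t)\big).\tag{6}$$

Let $\Delta_t\le2G$ be the Lipschitz constant of $\ell_t-m_t$, and set
$$r_t=\operatorname{osc}(\ell_t-m_t),\qquad s_t=\min\Big\{\theta Gr_t,\ \frac{L\Delta_t^2}{2}\Big\},\qquad Q_T=\sum_{t=1}^Tr_t,\qquad S_T=\sum_{t=1}^Ts_t.$$
Since $r_t\le4\rho_t$,
$$Q_T\le4V_T,\qquad S_T\le4LG^2N_T,\qquad\text{where}\quad N_T=\sum_{t=1}^T\min\Big\{1,\frac{\theta\rho_t}{LG}\Big\}.\tag{7}$$
We call $N_T\le T$ the effective horizon.

Section 4.1 treats a preset path length, and Section 4.2 removes the preset. Section 4.3 gives the lower bounds. All proofs are in Section 4.4.

### 4.1 Optimistic Steiner Descent-Ascent

The state of OptSDA is a convex function $U_t$ on $Z$, with $U_1=0$. Given a learning rate $\eta_t>0$, the update is
$$w_t=\operatorname{St}\big(U_t+\eta_th_t^{w_t}\big),\qquad U_{t+1}=\operatorname{Env}(U_t+\eta_t\ell_t).\tag{8}$$
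By (4), the map $w\mapsto\operatorname{St}(U_t+\eta_th_t^w)$ is a continuous self-map of $Z$. Brouwer's theorem therefore provides a solution $w_t$, and any solution may be played.

**Theorem 1 (Dual-Gap bound for OptSDA).** *Under Assumption 1, if the learning rates are non-increasing, then*
$$\text{Dual-Gap}_T\le\frac{4D+3P_T}{\eta_T}+\sum_{t=1}^T\delta_t,$$
*where*
$$\delta_t=\Big(\ell_t(w_t)-\frac{\Phi(U_{t+1})-\Phi(U_t)}{\eta_t}\Big)_+\le\min\{r_t,\eta_ts_t\}.\tag{9}$$

The players know $\delta_t$ at the end of round $t$, so they can use it to tune the learning rate.

**Theorem 2 (Dual-Gap bound for OptSDA with adaptive learning rates).** *Under Assumption 1, fix $\epsilon>0$ and $P\ge0$, and set $(D+P)/\eta_t=\epsilon+\sum_{\tau<t}\delta_\tau$. Whenever $P_T\le P$,*
$$\text{Dual-Gap}_T\le5\epsilon+5\min\Big\{Q_T,\sqrt{6(D+P)S_T}\Big\}.$$

**Remark 1.** For OptIOMDA, the per-round cost is bounded by a constant times $\min\{\rho_t,\eta_tG^2\}$. Inequality (9) adds the bound $4\theta G\eta_t\rho_t$, in which the learning rate and the prediction error multiply. This product is the source of the improvement.

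**Remark 2.** A round of OptSDA costs more than a round of OptIOMDA. After unrolling the envelopes, each perturbed minimizer solves a convex program over $t$ points of $Z$. The Steiner point averages these minimizers, and (8) is then a fixed-point problem in dimension $d$. No fixed point is needed if $h_t$ is a function of $x$ plus a function of $y$, as in OCO, because $h_t^w$ then depends on $w$ only through an additive constant. We make no claim about running time.

### 4.2 Adapting to Arbitrary Competitors

We combine experts $j=0,1,2,\dots$ with prior weights $\pi_j=2^{-j-1}$. Expert $0$ follows the prediction almost greedily. Expert $j\ge1$ is a Steiner point tuned for $D+P=2^{j-1}D$. A warm-up phase chooses $\epsilon$ from the data.

**Algorithm 1 (Meta-OptSDA).**

1. Play a saddle point of $h_t$ up to and including the first round $t_0$ with $r_{t_0}>0$. Set $\epsilon=r_{t_0}$, $U_{t_0+1,j}=0$ and $\Lambda_{t_0,j}=0$. Repeat Steps 2–5 for every $t>t_0$.

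2. Set
$$\gamma_t=\frac{1}{\epsilon+\sum_{t_0<\tau<t}\zeta_\tau},\qquad \eta_{t,j}=\frac{2^{j-1}D}{\epsilon+\sum_{t_0<\tau<t}\delta_{\tau,j}}\quad(j\ge1).$$

3. For a candidate $w\in Z$, define
$$z_0(w)=\arg\min_{Z}\Big\{h_t^w+\frac{\epsilon}{2^tD}\,\omega\Big\},\qquad z_j(w)=\operatorname{St}(U_{t,j}+\eta_{t,j}h_t^w)\quad(j\ge1),$$
and probabilities $p_j(w)\propto\pi_j\exp\big(-\gamma_t[\Lambda_{t-1,j}+h_t^w(z_j(w))]\big)$.

4. Play a solution $w_t$ of $w=\sum_jp_j(w)z_j(w)$. Write $z_{t,j}=z_j(w_t)$ and $p_{t,j}=p_j(w_t)$.

5. Observe $f_t$. For $j\ge1$, update
$$U_{t+1,j}=\operatorname{Env}(U_{t,j}+\eta_{t,j}\ell_t),\qquad \delta_{t,j}=\Big(\ell_t(z_{t,j})-\frac{\Phi(U_{t+1,j})-\Phi(U_{t,j})}{\eta_{t,j}}\Big)_+.$$
For $j\ge0$, put $e_{t,j}=(\ell_t-m_t)(z_{t,j})$ and $\Lambda_{t,j}=\Lambda_{t-1,j}+\ell_t(z_{t,j})$. Set
$$\zeta_t=\sum_jp_{t,j}e_{t,j}+\frac1{\gamma_t}\ln\sum_jp_{t,j}\exp(-\gamma_te_{t,j}).$$

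**Theorem 3 (Dual-Gap bound for Meta-OptSDA).** *Under Assumption 1, Algorithm 1 is well defined. For every $T$ and every competitor sequence,*
$$\text{Dual-Gap}_T\le\min\Big\{3Q_T,\ 25\sqrt{(D+P_T)S_T}\Big\}\le\min\Big\{12V_T,\ 50G\sqrt{L(D+P_T)N_T}\Big\}.$$
*In particular,*
$$\text{Dual-Gap}_T\le50\min\Big\{V_T,\ G\sqrt{L(D+P_T)T},\ \sqrt{\theta G(D+P_T)V_T}\Big\}.\tag{10}$$

The algorithm uses none of $T$, $G$, $V_T$ and $P_T$, and it never observes the competitors. If $T$ is known, the experts $j\le\lceil\log_2T\rceil+2$ suffice, because $D+P_T\le2DT$.

**Remark 3.** Taking $h_t=f_{t-1}$ improves the temporal-variability bound of Meng and Liu (2023). Taking $Y$ to be a singleton improves the corresponding OCO rates of Section 2.2. Since $S_T\le\frac L2\sum_t\Delta_t^2$, the theorem also retains a dimension-free bound in terms of squared gradient errors.

**Remark 4.** Suppose there are $K$ predictors $h_t^k$ satisfying Assumption 1. Put $a_t^k=\operatorname{osc}(f_t-h_t^k)\in[0,2GD]$, and use $h_t=\sum_kq_t^kh_t^k$ with $q_t^k\propto\exp\big(-\sum_{\tau<t}a_\tau^k/(2GD)\big)$. The Hedge bound of Freund and Schapire (1997) states that
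$$\sum_{t,k}q_t^ka_t^k\le\frac{\min_k\sum_ta_t^k+2GD\ln K}{1-1/e}.$$
We have $r_t\le2\sum_kq_t^ka_t^k$ and $\sum_ta_t^k\le2V_T^k$, so $Q_T\le7(\min_kV_T^k+GD\ln K)$. Hence (10) holds, up to a constant, with $V_T$ replaced by $\min_kV_T^k+GD\ln K$. Best responses maximize the duality gap, so $P_T$ can also be replaced by $\min\{P_T,C_T\}$. This recovers the guarantee of Meng, Lei and Liu (2025) without logarithms in $T$, and adds the third term of (10).

### 4.3 Lower Bounds

**Theorem 4 (Minimax duality gap).** *Let $G_X=G_Y=1$, $T\ge1$, $0\le P\le T$ and $V>0$. Fix any algorithm, possibly randomized.*

*(a) Let $X$ and $Y$ be Euclidean unit balls of total dimension $d\ge1$. There are payoffs and predictors satisfying Assumption 1, and competitors, such that $V_T\le V$, $P_T\le P$ and*
$$\mathbb E\,\text{Dual-Gap}_T\ge\frac15\min\Big\{V,\ \sqrt{(1+P)T},\ d^{1/4}\sqrt{(1+P)V}\Big\}.$$

*(b) Let $X=[-1,1]^d$ with the maximum norm, let $Y$ be a singleton, and let $V\le T$. The same statement holds with the lower bound $\frac15\min\{V,\sqrt{d(1+P)V}\}$.*

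In case (a), $D$, $L$ and $G$ are bounded by absolute constants. In case (b), the first and third terms of (10) do not involve $L$. By Lemma 1, Theorem 3 therefore matches both lower bounds up to absolute constants.

**Remark 5.** In the Euclidean case, the new term is smaller than both terms of (1) exactly when
$$\sqrt d\,(1+P)<V<T/\sqrt d.$$
This interval is nonempty if and only if $d<T/(1+P)$. At $V=\sqrt{(1+P)T}$, the improvement is a factor $\big(T/(d(1+P))\big)^{1/4}$.

**Remark 6.** The proof uses one fixed predictor $H$ in all rounds. With $f_0=H$, the triangle inequality gives $\sum_t\max|f_t-f_{t-1}|\le2V$. The same rates are therefore optimal when $V$ is a budget on temporal variability.

### 4.4 Analysis

We first prove Lemma 1 and three further lemmas. The theorems then follow in order.

**Proof of Lemma 1.** We have $\mathrm{TV}(\xi,\xi+a)=\operatorname{vol}(\mathbb B\setminus(\mathbb B+a))/\operatorname{vol}\mathbb B$. This equals $1$ when $\|a\|_*\ge2$, so $\theta\ge1/2$. When $\|a\|_*<2$, the intersection $\mathbb B\cap(\mathbb B+a)$ contains $a/2+(1-\|a\|_*/2)\mathbb B$. Hence
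$$\mathrm{TV}(\xi,\xi+a)\le1-(1-\|a\|_*/2)^d\le d\|a\|_*/2,$$
and $\theta\le d/2$.

In the Euclidean case, every line parallel to $a$ meets $\mathbb B\setminus(\mathbb B+a)$ in length at most $\|a\|_*$. So $\theta$ is at most the ratio of the volumes of the unit balls in dimensions $d-1$ and $d$. Using $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$,
$$\theta\le\frac{\Gamma(d/2+1)}{\sqrt\pi\,\Gamma((d+1)/2)}\le\sqrt{\frac{d+1}{2\pi}}\le\sqrt d.\qquad\blacksquare$$

The next lemma is the core of the paper.

**Lemma 2 (One round).** *Let $U,m,\ell$ be continuous convex functions on $Z$. Suppose that $\ell$ is $G$-Lipschitz, and that $\ell-m$ is $\Delta$-Lipschitz with oscillation $r$. For $\eta>0$, the point $\bar z=\operatorname{St}(U+\eta m)$ satisfies*
$$\ell(\bar z)-\frac{\Phi(U+\eta\ell)-\Phi(U)}{\eta}\le\min\Big\{r,\ \eta\theta Gr,\ \frac{\eta L\Delta^2}2\Big\}.$$

**Proof.** Write $z(a)=z_{U+\eta m}(a)$, so that $\bar z=\mathbb Ez(\xi)$. The function $z\mapsto\min_{z'\in Z}\{\ell(z')+G\|z-z'\|\}$ is a convex $G$-Lipschitz extension of $\ell$ to the whole space. Hence there is $g$ with $\|g\|_*\le G$ such that
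$$\ell(z)-\langle g,z\rangle\ge\ell(\bar z)-\langle g,\bar z\rangle\qquad\text{for all }z\in Z.\tag{11}$$

Define $\beta(a)=M_{U+\eta\ell}(a)-M_{U+\eta m}(a)$ on the whole dual space. Its values lie between $\eta\min(\ell-m)$ and $\eta\max(\ell-m)$. Thus $\operatorname{osc}\beta\le\eta r$, and (3) gives
$$\Phi(U+\eta\ell)-\Phi(U+\eta m)=\mathbb E\beta(\xi)\ge\mathbb E\beta(\xi+\eta g)-\eta r\min\{1,\eta\theta G\}.\tag{12}$$

We estimate the two parts of $\beta(\xi+\eta g)$ separately. By (11),
$$M_{U+\eta\ell}(\xi+\eta g)\ge M_U(\xi)+\eta\ell(\bar z)-\eta\langle g,\bar z\rangle.$$
Using $z(\xi)$ as a feasible point,
$$M_{U+\eta m}(\xi+\eta g)\le M_{U+\eta m}(\xi)-\eta\langle g,z(\xi)\rangle.$$
Subtract and take expectations. The terms containing $g$ cancel because $\mathbb Ez(\xi)=\bar z$, and we obtain
$$\mathbb E\beta(\xi+\eta g)\ge\Phi(U)-\Phi(U+\eta m)+\eta\ell(\bar z).$$
Substituting this into (12) proves the first two bounds.

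For the third bound, fix $\xi$ and put $A=U+\eta m+\omega-\langle\xi,\cdot\rangle$ and $e=\ell-m$. For every $z\in Z$,
$$\begin{aligned}
A(z)+\eta e(z)&\ge A(z(\xi))+\eta e(z(\xi))+\frac{\|z-z(\xi)\|^2}{2L}-\eta\Delta\|z-z(\xi)\|\\
&\ge M_U(\xi)+\eta\ell(z(\xi))-\frac{\eta^2L\Delta^2}{2}.
\end{aligned}$$
The minimum of the left side is $M_{U+\eta\ell}(\xi)$. Take expectations and use Jensen's inequality $\mathbb E\ell(z(\xi))\ge\ell(\bar z)$. $\blacksquare$

**Lemma 3 (Telescoping).** *Let $\ell_t,m_t$ be any convex $G$-Lipschitz functions on $Z$, with $r_t$ and $s_t$ defined from them as above. Let $\eta_t>0$ be non-increasing. Put $U_1=0$ and*
$$z_t=\operatorname{St}(U_t+\eta_tm_t),\qquad U_{t+1}=\operatorname{Env}(U_t+\eta_t\ell_t).$$
*Define $\delta_t$ as in (9), with $z_t$ in place of $w_t$. Then $\delta_t\le\min\{r_t,\eta_ts_t\}$, and every competitor sequence satisfies*
$$\sum_{t=1}^T\big(\ell_t(z_t)-\ell_t(c_t)\big)\le\frac{4D+3P_T}{\eta_T}+\sum_{t=1}^T\delta_t.$$

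**Proof.** The bound on $\delta_t$ follows from (5) and Lemma 2.

Let $B_t(z)=U_t(z)+\omega(z)-\Phi(U_t)$, which is $3$-Lipschitz. This function plays the role of the Bregman divergence in mirror descent. Since $\mathbb E\xi=0$,
$$B_t(z)=\mathbb E\big[A_\xi(z)-\min_Z A_\xi\big],\qquad A_\xi=U_t+\omega-\langle\xi,\cdot\rangle.$$
Each $A_\xi$ is $4$-Lipschitz, so $0\le B_t\le4D$.

The inequality $U_{t+1}\le U_t+\eta_t\ell_t$ and the definition of $\delta_t$ give
$$\ell_t(z_t)-\ell_t(c_t)\le\frac{B_t(c_t)-B_{t+1}(c_t)}{\eta_t}+\delta_t.$$
After dropping $-B_{T+1}(c_T)/\eta_T\le0$, the sum of the fractions is at most
$$\frac{B_1(c_1)}{\eta_1}+\sum_{t=2}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)B_t(c_{t-1})+\sum_{t=2}^T\frac{B_t(c_t)-B_t(c_{t-1})}{\eta_t}\le\frac{4D+3P_T}{\eta_T}.\qquad\blacksquare$$

**Lemma 4 (Self-tuning).** *(i) In every round, $r_t^2\le4Ds_t$.*

*(ii) Let $a_0=\epsilon>0$, and suppose that $0\le a_t-a_{t-1}\le\min\{r_t,b_t/a_{t-1}\}$ for all $t$. Then*
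$$a_T\le\epsilon+\sum_{t=1}^Tr_t,\qquad a_T^2\le\epsilon^2+\sum_{t=1}^T(r_t^2+2b_t).$$

**Proof.** (i) We have $r_t\le D\Delta_t\le2GD$. Since $\theta\ge1/2$, this gives $r_t^2\le4D\theta Gr_t$. Since $D\le2L$, it also gives $r_t^2\le4D\cdot L\Delta_t^2/2$.

(ii) The first bound is immediate. For the second, sum the identity $a_t^2-a_{t-1}^2=(a_t-a_{t-1})^2+2a_{t-1}(a_t-a_{t-1})$. $\blacksquare$

**Proof of Theorem 1.** By (8), $w_t=\operatorname{St}(U_t+\eta_tm_t)$. Apply Lemma 3 and (6). $\blacksquare$

**Proof of Theorem 2.** Put $a_t=\epsilon+\sum_{\tau\le t}\delta_\tau$. The learning rates are non-increasing, so Theorem 1 gives $\text{Dual-Gap}_T\le5a_T$. Lemma 4 with $b_t=(D+P)s_t$ gives $a_T\le\epsilon+Q_T$ and $a_T^2\le\epsilon^2+6(D+P)S_T$. $\blacksquare$

**Proof of Theorem 3.**

*The algorithm is well defined.* The saddle points of Step 1 exist by the minimax theorem. In a round $t>t_0$, the learning rates depend only on earlier rounds. Each $z_j(w)$ is continuous in $w$ by (4); for $j=0$, rescale the objective and take $a=0$. The bounds $|h_t^w|\le GD$ and $|\Lambda_{t-1,j}|\le tGD$ hold uniformly in $w$ and $j$. So the series in Steps 3 and 4 converge uniformly, and $w\mapsto\sum_jp_j(w)z_j(w)$ is a continuous self-map of $Z$. Brouwer's theorem provides $w_t$.

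*Warm-up.* For $t\le t_0$, the saddle property gives $m_t(c_t)\ge0=m_t(w_t)$. Hence $\ell_t(w_t)-\ell_t(c_t)\le r_t$. If $T\le t_0$, including the case $t_0=\infty$, then at most one $r_t$ is nonzero. The gap is then at most $Q_T\le2\sqrt{DS_T}$, and the theorem holds.

From now on let $T>t_0$. The warm-up contributes at most $\epsilon$. Write $\sum'$ for summation over $t_0<t\le T$. Since $\epsilon=r_{t_0}$, Lemma 4(i) gives
$$\epsilon+\sum\nolimits'r_t=Q_T,\qquad \epsilon^2+\sum\nolimits'r_t^2\le4DS_T.\tag{13}$$

*Meta layer.* For a bounded sequence $\Lambda$, let $\Psi_\gamma(\Lambda)=-\gamma^{-1}\ln\sum_j\pi_je^{-\gamma\Lambda_j}$. By the power mean inequality, $\Psi_\gamma(\Lambda)$ is non-increasing in $\gamma$. Put $\mu_{t,j}=m_t(z_{t,j})$. The definition of $p_{t,j}$ and Jensen's inequality give
$$\Psi_{\gamma_t}(\Lambda_{t-1}+\mu_t)-\Psi_{\gamma_t}(\Lambda_{t-1})=\frac1{\gamma_t}\ln\sum_jp_{t,j}e^{\gamma_t\mu_{t,j}}\ge\sum_jp_{t,j}\mu_{t,j}.$$
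The definition of $\zeta_t$ gives
$$\Psi_{\gamma_t}(\Lambda_t)-\Psi_{\gamma_t}(\Lambda_{t-1}+\mu_t)=\sum_jp_{t,j}e_{t,j}-\zeta_t.$$
Adding these and using the convexity of $\ell_t$,
$$\ell_t(w_t)\le\sum_jp_{t,j}\ell_t(z_{t,j})\le\Psi_{\gamma_t}(\Lambda_t)-\Psi_{\gamma_t}(\Lambda_{t-1})+\zeta_t.$$

For fixed $t$, the numbers $e_{t,j}$ lie in an interval of length $r_t$. Jensen's inequality and Hoeffding's lemma therefore give $0\le\zeta_t\le\min\{r_t,\gamma_tr_t^2/8\}$. In particular, $\gamma_t$ is non-increasing, so $\Psi_{\gamma_t}(\Lambda_t)\le\Psi_{\gamma_{t+1}}(\Lambda_t)$. Summing over $t$, we get for every $j$
$$\sum\nolimits'\ell_t(w_t)\le\Psi_{\gamma_T}(\Lambda_T)+\sum\nolimits'\zeta_t\le\Lambda_{T,j}+\frac{\ln(1/\pi_j)}{\gamma_T}+\sum\nolimits'\zeta_t.$$

Let $E=\epsilon+\sum'\zeta_t\ge1/\gamma_T$ and $\mathrm{Reg}_j=\sum'\big(\ell_t(z_{t,j})-\ell_t(c_t)\big)$. Including the warm-up, we have shown that
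$$\text{Dual-Gap}_T\le\big(1+(j+1)\ln2\big)E+\mathrm{Reg}_j\qquad\text{for all }j\ge0.\tag{14}$$
Lemma 4(ii) with $b_t=r_t^2/8$, together with (13), gives
$$E\le\min\big\{Q_T,\sqrt{5DS_T}\big\}.\tag{15}$$

*The greedy expert.* Since $\operatorname{osc}\omega\le D$, we have $m_t(z_{t,0})\le m_t(c_t)+2^{-t}\epsilon$. Hence $\mathrm{Reg}_0\le\sum'r_t+\epsilon=Q_T$. By (14) and (15),
$$\text{Dual-Gap}_T\le(2+\ln2)Q_T\le3Q_T.$$

*The tuned expert.* Put $\kappa=1+P_T/D$, and let $j\ge1$ be minimal with $2^{j-1}\ge\kappa$. Then $2^{j-1}\le2\kappa$. Let $E_j=\epsilon+\sum'\delta_{t,j}$. Lemma 3, started at round $t_0+1$, gives $\mathrm{Reg}_j\le5E_j$. Lemma 4(ii) with $b_t=2^{j-1}Ds_t$, together with (13), gives
$$E_j^2\le4DS_T+4\kappa DS_T\le8\kappa DS_T.$$
Since $\ln\kappa\le2(\sqrt\kappa-1)$,
$$1+(j+1)\ln2\le1+\ln(8\kappa)\le(1+\ln8)\sqrt\kappa.$$
Substituting these bounds and (15) into (14),
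$$\text{Dual-Gap}_T\le\big(\sqrt5\,(1+\ln8)+5\sqrt8\big)\sqrt{\kappa DS_T}\le25\sqrt{(D+P_T)S_T}.$$
The remaining statements follow from (7). $\blacksquare$

**Proof of Theorem 4.** In part (a), we may assume by symmetry that $X$ has dimension $d_X\ge d/2$. The payoffs will not depend on $y$, and $v_t$ will be constant. Put $K=\lfloor1+P/2\rfloor$, so that
$$(1+P)/3\le K\le T,\qquad 2(K-1)\le P.$$

*Construction.* Choose integers $k,n\ge1$ and a number $b>0$ such that the cube $\{\pm b\}^k$, placed in the first $k$ coordinates, lies in $X$, and
$$kn\le T/K,\qquad knb\le V/K.\tag{16}$$
In every round, the predictor is
$$H(x)=\Big(\max_{i\le k}|x_i|-b\Big)_+.$$
Split the first $Kkn$ rounds into $K$ consecutive blocks of equal length. Within a block, assign $n$ rounds to each coordinate $i\le k$. In a round assigned to $i$, draw an independent uniform sign $\sigma_t$ and set
$$f_t(x)=\max\{H(x)-b,\ -\sigma_tx_i\}.$$
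In all later rounds, set $f_t=H$. These functions are convex and $1$-Lipschitz for both norms under consideration. Since $|x_i|\le H(x)+b$, we have $|f_t-H|\le b$. Thus $V_T\le Kknb\le V$.

In each block, let the competitor be a fixed point $u\in\{\pm b\}^k$. Its $i$-th coordinate has the sign of the sum of the $n$ signs assigned to $i$, with ties broken arbitrarily. The competitor stays put after the last block. Since $X$ has diameter $2$, we have $P_T\le2(K-1)\le P$.

We have $H(u)=0=\min H$, so the later rounds contribute nonnegatively to the gap. In a round assigned to $i$, we have $f_t(u)=-\sigma_tu_i$. Also $\mathbb Ef_t(x_t)\ge-\mathbb E[\sigma_tx_{t,i}]=0$, because $x_t$ is independent of $\sigma_t$. The Khintchine inequality $\mathbb E|\sigma_1+\dots+\sigma_n|\ge\sqrt{n/2}$ (Szarek, 1976) now gives
$$\mathbb E\,\text{Dual-Gap}_T\ge Kkb\sqrt{n/2}.\tag{17}$$
Some fixed sequence of signs achieves at least this expectation. It remains to choose $k$, $n$ and $b$. Put $\nu=V/K$.

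*Part (a).* Let $\alpha=\min\{\nu,\sqrt{T/K},d_X^{1/4}\sqrt\nu\}$. If $\alpha\le1$, take $k=n=1$ and $b=\alpha$, which satisfies (16). If $\alpha>1$, take
$$k=\min\{d_X,\lfloor\alpha^2\rfloor\},\qquad n=\lfloor\alpha^2/k\rfloor,\qquad b=1/\sqrt k.$$
The cube lies in $X$, and $\alpha^2/2\le kn\le\alpha^2\le T/K$. For the second condition of (16), there are two cases:

- If $k=d_X$, then $knb\le\alpha^2/\sqrt{d_X}\le\nu$.
- Otherwise $n=1$, and $knb=\sqrt k\le\alpha\le\nu$.

In all cases, the right side of (17) is at least
$$\frac{K\alpha}2=\frac12\min\big\{V,\sqrt{KT},d_X^{1/4}\sqrt{KV}\big\}.$$
The claim follows from $K\ge(1+P)/3$, $d_X\ge d/2$ and $2\sqrt3\cdot2^{1/4}<5$.

*Part (b).* If $\nu\le1$, take $k=n=1$ and $b=\nu$. Then (17) gives $V/\sqrt2$. Otherwise take $b=1$, $k=\min\{d,\lfloor\nu\rfloor\}$ and $n=\lfloor\nu/k\rfloor$. Then $\nu/2\le kn\le\nu\le T/K$, so (16) holds. The right side of (17) is at least
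$$\frac K2\sqrt{k\nu}\ge\frac12\min\Big\{\sqrt{dKV},\frac V{\sqrt2}\Big\}\ge\frac15\min\big\{\sqrt{d(1+P)V},V\big\}.\qquad\blacksquare$$

## 5 A Separating Example

In place of numerical experiments, we give an instance on which OptIOMDA can be evaluated exactly.

**Setup.** Let $X=[-1,1]$, $Y=\{0\}$ and $b=1/(2\sqrt T)$. Take
$$f_t(x)=|x-(-1)^tb|,\qquad h_t(x)=\max\{|x|,b\},\qquad u_t=0.$$
Then $\rho_t=b$, $V_T=\sqrt T/2$ and $P_T=0$. Run OptIOMDA with the regularizer $x^2/2$, the initial point $\tilde x_1=0$, the correct preset $P=0$, and any $0<\epsilon\le1$. Its updates are
$$x_t=\arg\min_{x\in X}\Big\{h_t(x)+\frac{(x-\tilde x_t)^2}{2\eta_t}\Big\},\qquad \tilde x_{t+1}=\arg\min_{x\in X}\Big\{f_t(x)+\frac{(x-\tilde x_t)^2}{2\eta_t}\Big\}.$$
Its prescribed learning rate is $\eta_t=4/(\epsilon+\sum_{\tau<t}\delta'_\tau)$, where its per-round costs satisfy $0\le\delta'_\tau\le2\rho_\tau$ (Meng and Liu, 2023).

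**Results.** Throughout the game, $\eta_t\ge4/(1+\sqrt T)\ge2b$. By induction, $x_t=\tilde x_t$ and $\tilde x_{t+1}=(-1)^tb$. From round $2$ on, OptIOMDA therefore pays $2b$ while the competitor pays $b$. Its duality gap is exactly
$$(T-1)b=\Theta(\sqrt T).$$
On the same instance, Theorem 3 bounds the gap of Meta-OptSDA by $O(T^{1/4})$.

## 6 Conclusion and Discussion

We determined the minimax duality gap of OCCO with predictions on Euclidean balls, jointly in the dimension, the horizon, the path length and the prediction error. The earlier rate $\min\{V,\sqrt{(1+P)T}\}$ is correct for all $V$ only when $d$ is at least of order $T/(1+P)$. In lower dimension there is an intermediate regime with rate $d^{1/4}\sqrt{(1+P)V}$, and one untuned algorithm attains all three regimes.

Two questions remain. The first is computational: for a general coupled predictor, our update requires a Brouwer fixed point, and we do not know whether a convex-concave subproblem would suffice. The second is geometric: our dimension factor is optimal for the Euclidean and maximum norms, but we have not identified the optimal factor for each individual norm and domain.
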